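\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\heads}{heads}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\ReLU}{ReLU}

\title{Transformer Heads Looking for Integer Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that it is undecidable whether a given regular language can be computed by a 1-layer softmax transformer. More precisely, from any Turing machine enumerating a nonempty set $S$ of positive integers, we construct a finite automaton over $\{0,1\}$ whose language needs exactly $\sup S$ attention heads. The transformers have fixed dimension, exact arithmetic and an output MLP. The lower bound allows arbitrary input embeddings, and the upper bound uses an additive one.
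\end{abstract}

\section{Introduction}

Van Doornmalen et al.~\cite{order} recently showed that a 1-layer transformer with an output MLP needs exactly two heads for the language $0^*1^*$. For another regular language, parity, no number of heads is enough~\cite{parity}. These results raise a general question. Given a finite automaton, can a 1-layer transformer compute its language, and with how many heads?

For several multi-layer models without positional encodings, the computable regular languages have a description that an algorithm can check. Masked hard-attention transformers compute the star-free languages~\cite{yang}, and fixed-precision softmax transformers compute the $\mathcal{R}$-trivial ones~\cite{li}; see also~\cite{nowak}.

We show that the model of~\cite{order,parity} has no such description. For every nonempty recursively enumerable set $S$ of positive integers, we effectively construct a star-free binary language that needs exactly $\sup S$ heads. It follows that computability by a 1-layer transformer is a $\Sigma_2$-complete property of finite automata, so it is strictly harder than the halting problem. No algorithm distinguishes one head from two, even under the promise that two suffice. When finitely many heads suffice, their number has no computable bound in terms of the size of the automaton.

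\medskip

The words in our construction contain a fixed number of \emph{markers}, whose positions represent integers. The language only asks that certain markers share a position, which is easy for an automaton. However, the words may also contain any number of \emph{decoys}. These hide the positions of the markers from a transformer, except for some prescribed combinations of their powers. Such combinations suffice to check that the positions solve a system of Diophantine equations. The number of heads then depends on how hard it is to tell the intended solutions of this system from the other ones.

The lower bound starts, as in~\cite{parity,order}, by describing the transformer through polynomial inequalities in a bounded number of linear forms. Its main component is a geometric lemma. If some blocks can be freely added on both sides of a word, then the transformer effectively sees this word only modulo the real span of their differences. The proof uses bases of maximum volume, also known as barycentric spanners~\cite{ak}, and a deterministic estimate in the spirit of Kane's strong anticoncentration~\cite{kane}.

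Exact head counts for functions of a fixed input length, without an output MLP, were obtained in~\cite{rajaraman,hsuxu,viswanathan}. With an MLP, \cite{order} reports a recent separation of $k$ heads from $k-1$ heads by a non-regular language, which compares one count with the $k$-th power of another. We borrow the use of $k$-th powers from that example. Our heads compute powers through partial fractions, as in~\cite{viswanathan}. S\"alzer et al.~\cite{counting} used Hilbert's tenth problem to show that emptiness is undecidable for the language of a given \emph{transformer}. In our problem the given object is a finite automaton, so the arithmetic has to come from a language that is itself regular.

\medskip

Our model is that of~\cite{order}: the matrices do not depend on the input length, the input embedding may depend on it, and arithmetic is exact. The lower bound holds for all embeddings, while the upper bound uses an additive one. As a by-product, the sets $S=\{k\}$ give the separations for additive embeddings asked for in~\cite{order}. Our positional encoding does depend on the input length, and we make no claim about transformers of bounded precision.

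\section{Preliminaries}

\paragraph{Basic Notation.}
We identify binary words of length $n$ with vectors in $\R^n$, and we ignore the empty word. Sums and differences of sets of vectors are Minkowski sums and differences, so $G-G=\{g-g' : g,g'\in G\}$. The function $\sgn$ takes values in $\{-1,0,1\}$. An \emph{affine dependency} of vectors $v_1,\dots,v_m$ is a tuple of reals $\theta_i$ with $\sum\theta_i=0$ and $\sum\theta_iv_i=0$.

\paragraph{Attention Layers.}
With one layer, only the output in the last position matters. A $d$-dimensional $H$-head layer has matrices $Q^{(h)},K^{(h)},V^{(h)}\in\R^{d\times d}$ for $h=1,\dots,H$. On input $\alpha_1,\dots,\alpha_n\in\R^d$, head $h$ computes
\begin{equation}\label{eq_head}
\chi^{(h)}=\frac{\sum_{i=1}^n\omega_i^{(h)}V^{(h)}\alpha_i}{\sum_{i=1}^n\omega_i^{(h)}},
\qquad
\omega_i^{(h)}=\exp\Bigl(\langle K^{(h)}\alpha_i,Q^{(h)}\alpha_n\rangle/\sqrt d\Bigr).
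\end{equation}
A matrix $W_O\in\R^{d\times dH}$ maps the concatenation of these vectors to $\chi\in\R^d$. The output MLP then produces
\[\beta=W_2\ReLU\bigl(W_1(\chi+\alpha_n)+b_1\bigr)+b_2,\]
where $W_1,W_2\in\R^{d\times d}$ and $b_1,b_2\in\R^d$.

\paragraph{Transformers.}
A 1-layer transformer consists of such a layer, a finite vocabulary $\mathcal V\supseteq\{0,1,\bot\}$, an arbitrary embedding $\mathrm E\colon\mathcal V\times\mathbb N^2\to\R^d$, and a matrix $W\in\R^{\mathcal V\times d}$. On input $w_1\dots w_n$, it applies the layer to $\alpha_i=\mathrm E(w_i,i,n)$. It outputs the token with the largest coordinate in $W\beta$, or $\bot$ in case of a tie. The embedding is \emph{additive} if $\mathrm E(\sigma,i,n)=\mathrm{TE}(\sigma)+\mathrm{PE}(i,n)$.

The transformer \emph{computes} $L\subseteq\{0,1\}^+$ if it outputs $1$ on $L$ and $0$ on all other binary words. Let $\heads(L)$ be the least $H\ge1$ such that some $H$-head 1-layer transformer computes $L$. If there is no such $H$, then $\heads(L)=\infty$.

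\section{Main Result}

\begin{theorem}\label{thm_main}
There is an algorithm that, given a Turing machine enumerating a nonempty set $S$ of positive integers, outputs a deterministic finite automaton for a star-free language $L\subseteq\{0,1\}^+$ with
\[\heads(L)=\sup S.\]
If $H=\sup S$ is finite, then $L$ is computed by an $H$-head 1-layer transformer of dimension $O(H^2)$ with an additive embedding.
\end{theorem}

\begin{corollary}\label{cor_main}
Let $L$ range over binary languages given by deterministic finite automata.
\begin{enumerate}
\item[(i)] Deciding whether some 1-layer transformer computes $L$ is $\Sigma_2$-complete.
\item[(ii)] For any fixed $1\le H<H'\le\infty$, no algorithm distinguishes $\heads(L)=H$ from $\heads(L)=H'$.
\item[(iii)] No computable function of the number of states bounds all finite values of $\heads(L)$.
\end{enumerate}
\end{corollary}

We define $L$ in Subsection~\ref{sub_language}. The lower bound is proved in Subsection~\ref{sub_lower}, except for the geometric lemma, which is postponed to Subsection~\ref{sub_geom}. The upper bound is in Subsection~\ref{sub_upper}, and the corollary is derived in Subsection~\ref{sub_cor}.

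\subsection{The Language}\label{sub_language}

\paragraph{Equations.}
We use the Davis--Putnam--Robinson--Matiyasevich theorem in its effective form.

\begin{theorem}[see \cite{matiyasevich}]
Given a Turing machine enumerating a subset of $\Z^2$, one can compute an integer polynomial $F(x,y,u_1,\dots,u_e)$ such that this subset equals $\{(x,y)\in\Z^2 : F(x,y,u)=0\text{ for some }u\in\Z^e\}$.
\end{theorem}

Take $F$ for the set $\{(x,x^k) : x\in\Z,\ k\in S\}$. Consider the following system in the integer variables $\xi=(a,b,t,x,y,u_1,\dots,u_e)$:
\begin{equation}\label{eq_system}
\begin{gathered}
t(1-t)=0,\qquad ta=0,\qquad tb=0,\qquad tF(x,y,u)=0,\\
(1-t)x=0,\qquad(1-t)y=0,\qquad(1-t)u_i=0\quad(i=1,\dots,e).
\end{gathered}
\end{equation}
It has two kinds of solutions. In a \emph{trivial} solution, $a$ and $b$ are arbitrary and all other variables are $0$. In a \emph{nontrivial} one, $t=1$, $a=b=0$ and $F(x,y,u)=0$. Put
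\[\lambda(\xi)=(\lambda_1(\xi),\lambda_2(\xi))=(a+x,\ 2b+2y+t).\]
The images under $\lambda$ of the trivial and of the nontrivial solutions are, respectively,
\begin{equation}\label{eq_images}
\Z\times2\Z\qquad\text{and}\qquad\{(x,2x^k+1) : x\in\Z,\ k\in S\}.
\end{equation}

\paragraph{Markers.}
We define a finite set $\cM$ of linear forms in $\xi$, called \emph{markers}. It contains $0$ and every variable. In addition, for each monomial $\xi_{i_1}\cdots\xi_{i_j}$ occurring in \eqref{eq_system}, where factors may repeat, it contains the forms $\sum_{l\in J}\xi_{i_l}$ for all $J\subseteq\{1,\dots,j\}$. The only markers that involve $a$ or $b$ are $a$, $a+t$, $b$ and $b+t$.

A \emph{signal} is a finitely supported function $Y\colon\Z\to\R^{\cM}$. For an integer $p$ and an integer vector $\xi$, the signal $Y_{p,\xi}$ places each marker $\mu$ in position $p+\mu(\xi)$. That is, $Y_{p,\xi}(i)_\mu$ is $1$ if $i=p+\mu(\xi)$, and $0$ otherwise.

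Let $\delta$ be the largest degree in \eqref{eq_system}. A \emph{test} is a family $\varphi=(\varphi_\mu)_{\mu\in\cM}$ of rational univariate polynomials of degree at most $\delta$ such that
\[\widehat\varphi=\sum_{\mu\in\cM}\varphi_\mu\bigl(p+\mu(\xi)\bigr),\]
as a polynomial in $(p,\xi)$, is a linear combination of $1,\lambda_1,\lambda_2$ and the left-hand sides of \eqref{eq_system}. Each of these listed polynomials equals $\widehat\varphi$ for some test, by the identity
\[\sum_{J\subseteq\{1,\dots,j\}}(-1)^{j-|J|}\Bigl(p+\sum_{l\in J}\xi_{i_l}\Bigr)^j=j!\,\xi_{i_1}\cdots\xi_{i_j}.\]
The \emph{value} of a test on a signal is $\langle\varphi,Y\rangle=\sum_{i,\mu}\varphi_\mu(i)Y(i)_\mu$. In particular,
\begin{equation}\label{eq_value}
\langle\varphi,Y_{p,\xi}\rangle=\widehat\varphi(\xi).
\end{equation}

Call a signal \emph{silent} if all tests have value $0$ on it. Since $\widehat\varphi$ does not involve $p$, shifting the arguments of all $\varphi_\mu$ by the same integer gives another test. Hence shifts of silent signals are silent.

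Put $\tau=\delta+2$, and let $\mathbf e_\mu$ be the unit vector of a marker $\mu$. The \emph{difference signal} of $\mu$ is supported in $[1,\tau]$, where it equals $(-1)^{i-1}\binom{\delta+1}{i-1}\mathbf e_\mu$. It is silent, because differences of order $\delta+1$ annihilate polynomials of degree at most $\delta$. By linear algebra over $\mathbb Q$, we compute integer signals $Z_1,\dots,Z_f$ that include the difference signals and span the space of silent signals supported in $[1,\tau]$.

\begin{claim}\label{cl_silent}
Let $I$ be an interval of at least $\tau$ integers. Every silent signal supported in $I$ is a linear combination of copies of $Z_1,\dots,Z_f$, each shifted so that $[1,\tau]$ moves into $I$.
\end{claim}
\begin{proof}
Subtract multiples of shifted difference signals to clear the positions of $I$ from right to left, until only the first $\tau$ positions remain. What is left is silent, so it is a combination of $Z_1,\dots,Z_f$ shifted to these positions.
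\end{proof}

\paragraph{Letters and Decoys.}
We define a finite alphabet $\Gamma\subset\Z\times\Z\times\Z^{\cM}$. The first two components of a letter are its \emph{entry} and its \emph{exit}. The \emph{plain} letters are $(0,0,v)$ with $v\in\{0,1\}^{\cM}$. Such a letter \emph{carries} the markers $\mu$ with $v_\mu=1$.

Choose pairwise distinct positive integers $\sigma_{j,i}$ for $1\le j\le f$ and $1\le i<\tau$, and put $\sigma_{j,0}=\sigma_{j,\tau}=0$. For each $j$, we define two words of length $\tau$, called \emph{decoys}. Their $i$-th letters are
\[(\sigma_{j,i-1},\ \sigma_{j,i},\ Z_j(i))\qquad\text{and}\qquad(-\sigma_{j,i-1},\ -\sigma_{j,i},\ 0).\]
The position-wise sum of these two decoys is $(0,0,Z_j)$.

Let $\Gamma$ consist of the plain letters and the letters of decoys. Let $\Gamma_0$ consist of the zero letter and the letters of decoys. The first letters of the two decoys for a difference signal add up to $(0,0,\mathbf e_\mu)$, so every letter of $\Gamma$ is a sum of letters of $\Gamma_0$.

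A word over $\Gamma$ is \emph{chained} if its first entry and its last exit are $0$, and every other exit equals the next entry. A nonzero entry determines its letter. Therefore the chained words are exactly the concatenations of plain letters and decoys. A chained word \emph{encodes} $\xi$ if, for some $p$, each marker $\mu$ is carried by exactly one plain letter, and this letter is in position $p+\mu(\xi)$. A word encodes at most one $\xi$.

\paragraph{Binary Code.}
An input embedding can send different tokens to unrelated vectors. To make a transformer respect the linear relations between our letters, we write the letters in a special code.

\begin{lemma}\label{lem_code}
One can compute a set $A\subseteq\{0,1\}^s$ and a linear map $\pi$ on $\R^s$ with $\pi(A)=\Gamma$, such that:
\begin{enumerate}
\item[(a)] every binary vector in the affine hull of $A$ belongs to $A$;
\item[(b)] every $v\in\spn(A-A)$ with $\pi(v)=0$ is a linear combination of differences $\kappa-\kappa'$, where $\kappa,\kappa'\in A$ and $\pi(\kappa)=\pi(\kappa')\in\Gamma_0$;
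\item[(c)] for some $c$, every element of $A$ is a word with exactly $c$ ones, followed by $01^{c+1}0$.
\end{enumerate}
\end{lemma}
\begin{proof}
A \emph{relation} is a true equality $\gamma_1+\dots+\gamma_c=\gamma'_1+\dots+\gamma'_c$ between letters. We choose:
\begin{itemize}
\item the relation $\gamma=\gamma$ for each $\gamma\in\Gamma_0$;
\item finitely many relations within $\Gamma_0$ that span all affine dependencies of $\Gamma_0$;
\item for each $\gamma\in\Gamma\setminus\Gamma_0$, one relation with $\gamma+0+\dots+0$ on the left and letters of $\Gamma_0$ on the right.
\end{itemize}
These span all affine dependencies of $\Gamma$, since the last group eliminates the letters outside $\Gamma_0$. After padding with zeros, all relations have the same $c\ge2$.

For each relation, take a separate $c\times c$ grid. Label its rows by the letters on the left and its columns by the letters on the right. Let $A$ consist of the indicator vectors of all rows and columns within the union of the grids, each followed by $01^{c+1}0$. This gives (c). The linear dependencies of $A$ are generated by one for each grid: its rows and its columns have the same sum. The labels satisfy these dependencies, so the labelling extends to a linear map $\pi$.

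For (a), the restriction of a vector in the affine hull to a grid has entries of the form $y_i+y'_j$. If neither $y$ nor $y'$ is constant, these entries take at least three values. Thus a binary restriction is a union of rows or a union of columns. The entries in all grids add up to $c$, so there is just one row or column in total.

For (b), write $v=\sum_{\kappa\in A}\theta_\kappa\kappa$ with $\sum\theta_\kappa=0$. Adding up the coefficients of codewords with equal labels gives an affine dependency of $\Gamma$. It is a combination of our relations. Subtract the same combination of grid dependencies from $\theta$. This preserves $v$, and now the coefficients add up to $0$ for each label. A label outside $\Gamma_0$ has only one codeword, so (b) follows.
\end{proof}

We apply $\pi$ to longer vectors block by block. A binary word $w$ \emph{encodes} $\xi$ if $w\in A^+$ and $\pi(w)$ encodes $\xi$. Our language is
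\[L=\{w\in\{0,1\}^+ : w\text{ encodes a trivial solution of \eqref{eq_system}}\}.\]
Explicitly, $w\in L$ if and only if:
\begin{itemize}
\item $w\in A^+$, the word $\pi(w)$ is chained, and every marker is carried by exactly one plain letter;
\item the markers $a,a+t$ share a position, the markers $b,b+t$ share a position, and all remaining markers share a position.
\end{itemize}
One can effectively build a finite automaton that checks these conditions. By (c), the ends of codewords are identified by the factor $1^{c+1}0$, so the conditions are first-order definable over the order of positions. First-order definable languages are star-free~\cite{mp}.

\subsection{Lower Bound}\label{sub_lower}

The first lemma is that of~\cite{parity}, with the degree made explicit. The case $H=1$ is in~\cite{order}.

\begin{lemma}\label{lem_poly}
Suppose that an $H$-head 1-layer transformer computes a language $L$. Then there are $r,C\ge1$ and $\Phi\colon\{-1,0,1\}^C\to\{0,1\}$ with the following property. For every $n$ there are an affine map $z\colon\R^n\to\R^r$ and polynomials $P_1,\dots,P_C$ of degree at most $H$ such that, for all $w\in\{0,1\}^n$,
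\begin{equation}\label{eq_poly}
w\in L\iff\Phi\bigl(\sgn P_1(z(w)),\dots,\sgn P_C(z(w))\bigr)=1.
\end{equation}
\end{lemma}
\begin{proof}
Fix the last bit. Each summand in \eqref{eq_head} then depends on at most one input bit, so all numerators and denominators are affine in $w$. Take them as coordinates of $z$. By a case distinction over the signs of the ReLU inputs, the output is $1$ exactly when $\chi+\alpha_n$ satisfies a fixed Boolean combination of linear inequalities. Multiplying such an inequality by the $H$ positive denominators turns it into a polynomial inequality of degree at most $H$ in $z$. Do this for both values of the last bit, and add $w_n$ as one more coordinate and one more polynomial.
\end{proof}

The next lemma is the geometric part of the argument. Its point is that $H$ and $C$ stay the same when we pass to a quotient.

\begin{lemma}\label{lem_mask}
Let $L,H,C,\Phi$ be as in Lemma~\ref{lem_poly}. Let $G,\mathcal W\subseteq\{0,1\}^\ell$ be nonempty, and suppose that for each $w\in\mathcal W$ the set $G^*wG^*$ is either contained in $L$ or disjoint from $L$. Put $D=\spn(G-G)$, and write $\overline w$ for the class of $w$ in $\R^\ell/D$. Then there are polynomials $R_1,\dots,R_C$ of degree at most $H$ on $\R^\ell/D$ such that, for all $w\in\mathcal W$,
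\[w\in L\iff\Phi\bigl(\sgn R_1(\overline w),\dots,\sgn R_C(\overline w)\bigr)=1.\]
\end{lemma}

We return to our language $L$, and suppose that an $H$-head 1-layer transformer computes it. Let $C$ be given by Lemma~\ref{lem_poly}.

\begin{claim}\label{cl_plane}
For every finite nonempty set $\Xi$ of solutions of \eqref{eq_system}, there are $C$ polynomials of degree at most $H$ on $\R^2$ whose signs at $\lambda(\xi)$ determine whether $\xi\in\Xi$ is trivial.
\end{claim}
\begin{proof}
Choose $p$ and $n\ge3\tau$ so that the signals $Y_{p,\xi}$, $\xi\in\Xi$, are supported in $I=[\tau,n-\tau]$. Fix a codeword $\kappa_0$ of the zero letter. Let $w_\xi\in A^n$ be the word with $\pi(w_\xi)=(0,0,Y_{p,\xi})$ that uses $\kappa_0$ for all zero letters. Let $G$ consist of all words in $A^n$ whose image is a concatenation of zero letters and decoys. Every word in $G^*w_\xi G^*$ encodes $\xi$, so it belongs to $L$ if and only if $\xi$ is trivial. Thus Lemma~\ref{lem_mask} applies to $G$ and $\mathcal W=\{w_\xi : \xi\in\Xi\}$.

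It suffices to find an affine map $\R^2\to\R^{sn}/D$ that sends each $\lambda(\xi)$ to $\overline{w_\xi}$, and to compose it with $R_1,\dots,R_C$. Such a map exists if, for every affine dependency $(\theta_\xi)$ of the points $\lambda(\xi)$, the vector $v=\sum_\xi\theta_\xi w_\xi$ belongs to $D$.

On solutions of \eqref{eq_system}, every $\widehat\varphi$ is an affine function of $\lambda$. By \eqref{eq_value}, the signal $Y=\sum_\xi\theta_\xi Y_{p,\xi}$ is therefore silent. We have $\pi(v)=(0,0,Y)$. Since $\sum\theta_\xi=0$, all blocks of $v$ lie in $\spn(A-A)$, and its blocks outside $I$ vanish.

Take any $j$ and any $\tau$ consecutive positions in $I$. Let $g^+,g^-\in G$ contain codes of the two decoys for $Z_j$ in these positions, and $\kappa_0$ elsewhere. The vector $(g^+-\kappa_0^n)+(g^--\kappa_0^n)$ belongs to $D$, and its image under $\pi$ is the corresponding shift of $(0,0,Z_j)$. By Claim~\ref{cl_silent}, we can subtract a combination of such vectors from $v$ to get a vector $v'$ with $\pi(v')=0$. The blocks of $v'$ still lie in $\spn(A-A)$ and vanish outside $I$.

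By Lemma~\ref{lem_code}(b), $v'$ is a combination of vectors that have $\kappa-\kappa'$ in a single block $i\in I$, where $\pi(\kappa)=\pi(\kappa')\in\Gamma_0$, and zeros elsewhere. There is room for a whole decoy around position $i$, so some word of $G$ has $\kappa$ in block $i$. Replacing this block by $\kappa'$ gives another word of $G$. Hence $v'\in D$, and so $v\in D$.
\end{proof}

We now show that $H\ge\sup S$. Suppose instead that $k>H$ for some $k\in S$. Put
\[\nu=\binom{H+2}{2},\qquad B=3^H\nu,\qquad x_i=B^{3i}\quad(i=1,\dots,C\nu^2+1).\]
Consider the segments $\{x_i\}\times[2x_i^k,2x_i^k+1]$ in $\R^2$. By \eqref{eq_images}, the lower end of each segment is the image of a trivial solution, and the upper end is the image of a nontrivial one. Apply Claim~\ref{cl_plane} to these solutions. For each segment, one of the $C$ polynomials has different signs at the two ends. Hence some nonzero polynomial $R$ of degree at most $H$ has a zero on more than $\nu^2$ segments.

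On the $i$-th segment, a monomial $\lambda_1^j\lambda_2^l$ with $j+l\le H$ lies between $x_i^{j+kl}$ and $3^Hx_i^{j+kl}$. The exponents $j+kl$ of these $\nu$ monomials are distinct, because $j\le H<k$. At a zero of $R$, its largest term in absolute value is at most $\nu$ times the second largest. Let $c,c'\ne0$ be the coefficients of these two terms, and let $m\ne m'$ be their exponents. Then
\[B^{-1}\le|c/c'|\,x_i^{m-m'}\le B.\]
For a fixed pair of terms, this holds for at most one $i$, since $x_{i+1}/x_i>B^2$. So $R$ has a zero on at most $\nu^2$ segments, a contradiction. Therefore $\heads(L)\ge\sup S$.

\subsection{Construction with $H$ Heads}\label{sub_upper}

Suppose that $H=\sup S$ is finite.

\begin{claim}\label{cl_linear}
For every $n$ there are affine functions $\Lambda_0,\Lambda_1,\Lambda_2$ on $\R^n$ with the following properties. If $w\in\{0,1\}^n$ encodes a solution $\xi$ of \eqref{eq_system}, then $\Lambda_0(w)=0$ and $(\Lambda_1(w),\Lambda_2(w))=\lambda(\xi)$. For all other binary $w$, we have $|\Lambda_0(w)|\ge1$. Moreover, $\Lambda_1(w)=\sum_{i=1}^nc_iw_i-c_0$ with $c_1,\dots,c_n>0$.
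\end{claim}
\begin{proof}
If $s$ does not divide $n$, take $\Lambda_0=1$, $\Lambda_1=\sum_iw_i$ and $\Lambda_2=0$. Otherwise, by Lemma~\ref{lem_code}(a), the condition $w\in A^+$ is a system of affine equations on binary words. Being chained is expressed by further linear equations, since $\pi$ is linear.

Let $Y$ be the signal formed by the third components of $\pi(w)$. For each test, $\langle\varphi,Y\rangle$ is linear in $w$. Decoys contribute silent signals, so on chained words this value depends only on the plain letters. We impose three more groups of equations.
\begin{enumerate}
\item For each $\mu$, the test with $\varphi_\mu=1$ and all other components $0$ has value $1$. This says that $\mu$ is carried by exactly one plain letter. Let $p_\mu$ be its position.
\item For each marker $\mu=\sum_im_i\xi_i$, we require $p_\mu-p_0-\sum_im_i(p_{\xi_i}-p_0)=0$. The left-hand side is the value of a test with $\widehat\varphi=0$. This says that $w$ encodes some $\xi$.
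\item For each left-hand side of \eqref{eq_system}, a test with this $\widehat\varphi$ has value $0$. By \eqref{eq_value}, this says that $\xi$ is a solution.
\end{enumerate}
The cube is finite, so a generic linear combination of all our equations has the same binary solutions as the whole system. A suitable multiple of it is $\Lambda_0$. Tests with $\widehat\varphi=\lambda_1$ and $\widehat\varphi=\lambda_2$ give $\Lambda_1$ and $\Lambda_2$. Finally, by Lemma~\ref{lem_code}(c), all words in $A^{n/s}$ have the same number $n_1$ of ones. Adding a large multiple of $\sum_iw_i-n_1$ to $\Lambda_1$ makes its coefficients positive.
\end{proof}

Put $T_0=\Lambda_0$ and $T_k=\Lambda_2-2\Lambda_1^k-1$ for $k\in S$. By \eqref{eq_images},
\begin{equation}\label{eq_member}
w\in L\iff T_0(w)=0\ \text{ and }\ T_k(w)\ne0\text{ for all }k\in S.
\end{equation}
Whenever $T_0(w)=0$, all $T_k(w)$ are integers and $w_n=0$.

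The token embedding stores $w_i$ in one coordinate, and all other coordinates come from the positional encoding. Head $h$ uses the logits
\[\log c_i+w_i\log\eta_h,\]
where the numbers $\eta_h>1$ depend on $n$. These are the inner products of the keys $(\log c_i,w_i)$ with the query $(1,\log\eta_h)$; the factor $\sqrt d$ is absorbed into the query matrix. The denominator of the head is
\[\sum_{i=1}^nc_i\eta_h^{w_i}=\sum_{i=1}^nc_i+(\eta_h-1)\bigl(\Lambda_1(w)+c_0\bigr).\]
For every sufficiently small $\varepsilon>0$, we can choose $\eta_h$ so that this is a positive multiple of $1+h\varepsilon\Lambda_1(w)$.

A value coordinate that holds a number $m_i$ in position $i$ gives the numerator $\sum_im_ic_i\eta_h^{w_i}$. On words with $w_n=0$, the functions $\eta_h^{w_1},\dots,\eta_h^{w_n}$ span all affine functions. On such words, each value coordinate of head $h$ can therefore produce any affine function divided by $1+h\varepsilon\Lambda_1$.

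As $\varepsilon\to0$, the first head thus approximates any affine function. For $1\le k\le H$, the partial fraction identity
\[\frac{1}{(k-1)!\,\varepsilon^{k-1}}\sum_{h=1}^k(-1)^{h-1}\binom{k-1}{h-1}\frac{\Lambda_1}{1+h\varepsilon\Lambda_1}=\frac{\Lambda_1^k}{\prod_{h=1}^k(1+h\varepsilon\Lambda_1)}\]
shows that the first $k$ heads together approximate $\Lambda_1^k$. Give each head one value coordinate for each $k\in S\cup\{0\}$. Let $W_O$ add up the results over the heads and write them into coordinates where the embedding is zero. For $\varepsilon$ small enough in terms of $n$, we obtain numbers $T_k^*$ with $|T_k^*-T_k|\le1/4$ on all words with $w_n=0$.

Let $\psi\colon\R\to[0,1]$ equal $1$ on $[-1/4,1/4]$, vanish outside $[-3/4,3/4]$, and interpolate linearly in between. It is a linear combination of four ReLUs. The MLP receives $w_n$ through the residual connection and computes
\[\psi(T_0^*)-\sum_{k\in S}\psi(T_k^*)-w_n-\frac12.\]
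By \eqref{eq_member}, this number is $1/2$ on $L$ and at most $-1/2$ on all other words. We use it as the score of the token $1$, its negative as the score of $0$, and zero as the score of $\bot$.

Only the positional encoding depends on $n$, and dimension $O(H^2)$ suffices. This proves Theorem~\ref{thm_main}, subject to Lemma~\ref{lem_mask}.

\subsection{Proof of Lemma \ref{lem_mask}}\label{sub_geom}

We will surround a word by blocks from $G$ that move $z$ away from the zeros of the relevant polynomials. The following claim provides such a choice.

\begin{claim}\label{cl_away}
For every integer $\Delta\ge1$ there is $\varepsilon>0$ with the following property. Let $X_1,\dots,X_\Delta$ be finite nonempty subsets of a real vector space $\mathcal U$, and put $B_h=\conv(X_h-X_h)$. Suppose that $B_1\supseteq\dots\supseteq B_\Delta$ and that $B_\Delta$ spans $\mathcal U$. Then, for every nonzero polynomial $P$ of degree at most $\Delta$ on $\mathcal U$, there is $v\in X_1+\dots+X_\Delta$ such that $P$ has no zero in $v+\varepsilon B_\Delta$.
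\end{claim}
\begin{proof}
Choose $v$ to maximize $|P|$ on $X_1+\dots+X_\Delta$. After translations, we may assume that $v=0$ and that $0\in X_h$ for all $h$. Then $X_h\subseteq B_h$. Let $P^{(j)}$ be the $j$-th derivative of $P$ at $0$, viewed as a symmetric $j$-linear form. Put $m_0=|P(0)|$, and for $1\le j\le\Delta$ put
\[m_j=\max\bigl\{|P^{(j)}(y_{\Delta-j+1},\dots,y_\Delta)| : y_h\in B_h\bigr\}.\]

Fix $j\ge1$, let $J=\{\Delta-j+1,\dots,\Delta\}$, and take $y_h\in X_h$ for $h\in J$. Taylor's formula gives
\[\sum_{J'\subseteq J}(-1)^{j-|J'|}P\Bigl(\sum_{h\in J'}y_h\Bigr)=\sum_e\frac{P^{(|e|)}(y^e)}{\prod_{h\in J}e_h!}.\]
Here $e=(e_h)_{h\in J}$ ranges over tuples of positive integers with sum $|e|\le\Delta$, and $y^e$ lists each $y_h$ exactly $e_h$ times.

The left-hand side is at most $2^jm_0$ in absolute value. The term with $e=(1,\dots,1)$ is $P^{(j)}(y_{\Delta-j+1},\dots,y_\Delta)$. Every other term has these $j$ arguments and $|e|-j$ additional ones. The additional arguments lie in $B_{\Delta-j+1}$, and hence in every $B_h$ with $h\le\Delta-j$. Such a term is therefore at most $m_{|e|}$ in absolute value. By multilinearity, passing from $y_h\in X_h$ to $y_h\in B_h$ costs a factor of at most $2^j$. Consequently,
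\[m_j=O(m_0+m_{j+1}+\dots+m_\Delta),\]
with a constant that depends only on $\Delta$. Downward induction gives $m_j=O(m_0)$ for all $j$.

For $\varepsilon$ small enough in terms of $\Delta$, and for all $y\in B_\Delta$, we get
\[|P(\varepsilon y)-P(0)|\le\sum_{j=1}^\Delta\frac{\varepsilon^jm_j}{j!}\le\frac{m_0}{2}.\]
The set $\varepsilon B_\Delta$ has nonempty interior in $\mathcal U$, so $m_0=0$ would imply $P=0$. Thus $m_0>0$, and the claim follows.
\end{proof}

We turn to Lemma~\ref{lem_mask}. Let $r$ be as in Lemma~\ref{lem_poly}. Put $\Delta=HC|\mathcal W|$, and take $\varepsilon$ from Claim~\ref{cl_away}. Let $\Pi$ be a linear projection of $\R^\ell$ with kernel $D$. The set $\Omega=\conv(G-G)$ is a symmetric convex neighbourhood of $0$ in $D$. Hence there is a positive integer $q$ such that
\begin{equation}\label{eq_q}
\Pi w-w\in\varepsilon q\,\Omega\qquad\text{for all }w\in\mathcal W.
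\end{equation}
Put $\rho=r\ell$, $T=q(1+\rho+\dots+\rho^{\Delta-1})$ and $N=\rho(r+1)T+1$. Apply Lemma~\ref{lem_poly} to inputs made of $N$ blocks of length $\ell$. Fix $o\in G$, and write
\[z(y_1\dots y_N)=z_0+\sum_{i=1}^NM_i(y_i-o),\]
where the $M_i$ belong to the $\rho$-dimensional space of linear maps $\R^\ell\to\R^r$. For $J\subseteq\{1,\dots,N\}$, put $B(J)=\sum_{i\in J}M_i\Omega$.

We select disjoint sets $J_1,\dots,J_{(r+1)T}$ of indices one after another. At step $j$, consider the span of the maps $M_i$ whose indices are still unused. Among these maps, choose a basis of this span with maximum volume, and let $J_j$ be its set of indices. If the span is zero, $J_j$ is empty. By Cramer's rule, every remaining map is a combination of this basis with coefficients in $[-1,1]$. Hence
\begin{equation}\label{eq_spanner}
M_i\Omega\subseteq B(J_j)\qquad\text{for all }i\notin J_1\cup\dots\cup J_j.
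\end{equation}
Each $J_j$ has at most $\rho$ elements, so some index $i^*$ is never selected.

By \eqref{eq_spanner}, the spans of the sets $B(J_j)$ form a non-increasing chain of subspaces of $\R^r$. Some $T$ consecutive ones therefore equal the same subspace $\mathcal U$. Merge the corresponding sets $J_j$, in order, into sets $I_1,\dots,I_\Delta$, where $I_h$ is the union of $q\rho^{\Delta-h}$ of them. The number of indices in $I_{h+1}$ is at most the number of sets merged into $I_h$. Adding up the inclusions \eqref{eq_spanner}, we obtain
\begin{equation}\label{eq_nested}
B(I_1)\supseteq B(I_2)\supseteq\dots\supseteq B(I_\Delta)\supseteq qM_{i^*}\Omega.
\end{equation}
Put $X_h=\sum_{i\in I_h}M_i(G-o)\subseteq\mathcal U$. Then $\conv(X_h-X_h)=B(I_h)$.

For $1\le j\le C$ and $w\in\mathcal W$, define a polynomial on $\mathcal U$ by
\[P_{j,w}(v)=P_j\bigl(z_0+M_{i^*}(w-o)+v\bigr).\]
The product of those that are not identically zero is a nonzero polynomial of degree at most $\Delta$. By Claim~\ref{cl_away}, there is $v\in X_1+\dots+X_\Delta$ such that this product has no zero in the convex set $v+\varepsilon B(I_\Delta)$. Every $P_{j,w}$ has constant sign on this set. By \eqref{eq_q} and \eqref{eq_nested}, the set contains $v+M_{i^*}(\Pi w-w)$. Therefore
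\[\sgn P_j\bigl(z_0+M_{i^*}(w-o)+v\bigr)=\sgn P_j\bigl(z_0+M_{i^*}(\Pi w-o)+v\bigr).\]
The argument on the left is the value of $z$ on a word that has $w$ in block $i^*$ and elements of $G$ in all other blocks. This word belongs to $L$ if and only if $w$ does. The polynomial on the right has degree at most $H$ in $w$ and depends only on $\overline w$. We take it as $R_j$, and \eqref{eq_poly} gives the lemma. \qed

\subsection{Proof of Corollary \ref{cor_main}}\label{sub_cor}

For (ii), take any Turing machine. Put $H$ into $S$ and, if the machine halts, enumerate all positive integers not exceeding $H'$. Then $\heads(L)$ is $H'$ if the machine halts, and $H$ otherwise.

For (iii), let $S$ consist of $1$ and, if the machine halts, its running time. A computable bound on $\heads(L)$ would bound this running time and thus decide the halting problem.

For (i), deciding whether a Turing machine enumerates a finite set is $\Sigma_2$-complete~\cite{soare}. Adding $1$ to the set and applying Theorem~\ref{thm_main} gives hardness. For membership in $\Sigma_2$, consider the condition that there exist $H,r,C,\Phi$ such that a representation \eqref{eq_poly} exists for every $n$. For fixed $H,r,C,\Phi,n$, the existence of a representation is a first-order sentence about the real field, and so it is decidable~\cite{tarski}. Hence the condition is in $\Sigma_2$. By Lemma~\ref{lem_poly} it is necessary for $\heads(L)<\infty$. It remains to show that it is sufficient.

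Replace each $P_j$ by the pair $P_j\pm\eta$ for a small $\eta>0$. These $2C$ polynomials do not vanish on $z(\{0,1\}^n)$, and membership in $L$ is a fixed Boolean function of their signs. Expand this function as a multilinear polynomial. The indicator of $L$ becomes a fixed linear combination of the signs of $2^{2C}$ polynomials of degree at most $2CH$. Scale these polynomials to have absolute value at least $2$ on $z(\{0,1\}^n)$.

In multi-index notation, every monomial satisfies
\[z^e=\lim_{\varepsilon\to0}\frac{1}{|e|!\,\varepsilon^{|e|}}\sum_{0\le g\le e}(-1)^{|g|}\binom eg\frac{1}{1+\varepsilon\langle g,z\rangle}.\]
Use one head for each $g$ with $|g|\le2CH$. For small $\varepsilon$, we can write $1+\varepsilon\langle g,z(w)\rangle=\sum_i\omega_i(w_i)$ with all $\omega_i$ positive. The embedding can supply the logits $\log\omega_i(w_i)$ and the values $\theta/(n\omega_i(w_i))$ for any real $\theta$. The head then outputs $\theta/(1+\varepsilon\langle g,z\rangle)$. In this way the attention approximates each of the $2^{2C}$ polynomials to within $1$. From an approximation $y$, the MLP extracts the sign as $\ReLU(y+1)-\ReLU(y-1)-1$. It then forms the indicator of $L$ minus $1/2$, which determines the output as in Subsection~\ref{sub_upper}. \qed

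\begin{remark}
The lower bound uses the transformer only through Lemma~\ref{lem_poly}. That lemma, and hence Theorem~\ref{thm_main}, also holds for ReLU MLPs of any fixed depth. If the MLP is replaced by an arbitrary fixed semialgebraic map, such as one with layer normalization, the lemma holds with some constant degree in place of $H$. So for infinite $S$, these transformers cannot compute $L$ either.
\end{remark}

\end{document}
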